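# The matrix–vector complexity of dimensionality reduction for archetypal analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Archetypal analysis of a data matrix $X\in\mathbb R^{d\times N}$ can be accelerated by first replacing $X$ with a matrix that has only $p$ rows. Han, Osting, Wang and Xu do this with $O(p\log N)$ matrix–vector products, and change the objective by $O(\sigma_{p+1}(X))$. We determine how far this cost can be lowered. Suppose that $X$ is accessible only through products with $X$ and $X^T$, and that the objective of every feasible solution must be preserved to within $\alpha\,\sigma_{p+1}(X)$, with constant probability. For $\alpha\ge4$ and $p<N\le d$, we prove that
$$\Theta\Big(p+\frac{\log\log N}{\log\alpha}\Big)$$
adaptive products are necessary and sufficient in the worst case. The upper bound holds for every $d$. The same bounds hold for rank-$p$ approximation with error at most $(\alpha/2)\sigma_{p+1}(X)$ in each column. If the column norms of $X$ are also given, $12p$ products suffice deterministically.

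## 1 Introduction

Archetypal analysis (AA), due to Cutler and Breiman [7], summarizes a dataset by $k$ points of its convex hull. For $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$, it minimizes
$$f_X(A,B)=\frac1{\sqrt N}\|X-XAB\|_F \tag{1.1}$$
over column stochastic matrices $A\in\mathbb R^{N\times k}$ and $B\in\mathbb R^{k\times N}$. We call such pairs *feasible* and write $\mathrm{opt}(X)$ for the minimum.

The feasible set does not depend on $d$. One can therefore solve (1.1) for a smaller matrix $Y\in\mathbb R^{p\times N}$ and reuse the solution for $X$. Han, Osting, Wang and Xu [10] compute $Y$ by randomized block Krylov iteration, with block size $p$ and depth of order $\log N$. They prove that the resulting solution has error at most $\mathrm{opt}(X)+8\sigma_{p+1}(X)$ with high probability [10, Theorem 3.4]. Their argument in fact compares $f_X$ with $f_Y$ at every feasible pair. This is useful because the problem is non-convex, and a solver need not return a global minimizer.

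This reduction touches the data only through $O(p\log N)$ matrix–vector products. The factor $\log N$ pays for a low-rank approximation in the spectral norm, which [10, Remark 3.2] identifies as necessary for the derivation. We ask how many products the guarantee itself requires.

It turns out to be enough to control the longest column of the residual. This allows the factor $\log N$ to be replaced by an additive term $\log\log N$. We then show that no algorithm can remove that term.

### 1.1 Related work

Computational methods for AA are surveyed in [1]. Coresets [12] and the approximate convex hulls of [10] reduce the number of points, whereas we study the reduction of dimension.

The Krylov method used in [10] is due to Musco and Musco [14]. Bakshi and Narayanan [3] proved that $(1+\varepsilon)$-approximation in the spectral norm needs $\Omega(\log N/\sqrt\varepsilon)$ products already at rank one. Earlier lower bounds concern principal component analysis [16]. Schatten norms and general ranks are treated in [2, 20]. All these norms are rotation invariant, and the largest column norm is not.

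Estimation of row or column norms from products is studied in [17, 18], with bounds that involve $\log N$ or the Frobenius norm. When the entries are available, column-pivoted QR [5] reduces the longest residual column greedily. Gilles [9] bounds its error by a geometric mean of leading singular values. Pivoting has also been combined with power iteration [6]. We know of no earlier bound of order $p+\log\log N$, upper or lower, for columnwise approximation.

The closest analogue is adaptive sparse recovery, where locating one large coordinate takes $\Theta(\log\log N)$ measurements [11, 15]. As in the lower bound of Price and Woodruff [15], we show that knowledge of a hidden index grows at most geometrically with each query. However, their measurements return one number, while a product returns $N$ numbers, so we need a different construction.

Several of our tools are borrowed. Gaussian conditioning and query-by-query control of likelihood ratios appear in [16]. Polynomials that vanish at outlying eigenvalues are standard in Krylov analysis [3, 13]. Tracking a resolvent under rank-one updates is familiar from [4].

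### 1.2 Contributions of this paper

Let $1\le p<N$ and $\alpha\ge4$. The task is to preserve (1.1) at all feasible pairs to within $\alpha\sigma_{p+1}(X)$.

- We give an algorithm that does so with probability $0.9$, returns at most $p$ rows, and uses $O(p+\log\log N/\log\alpha)$ products (Theorem 5.1). For $\alpha=4$, minimizers of the reduced problem have error at most $\mathrm{opt}(X)+4\sigma_{p+1}(X)$.
- For $d\ge N$ and every $k$, we prove a matching lower bound for all adaptive randomized algorithms that access $X$ only through products (Theorem 6.1). For projections of rank at most $p\le\log N$, the doubly logarithmic term is needed even if one only asks that very accurate solutions of the reduced problem be good for $X$ (Theorem 6.2).
- If the column norms of $X$ are known, a deterministic algorithm needs only $12p$ products (Theorem 3.1). For a stored matrix, this lowers the running time of the reduction from $O(dNp\log N)$ to $O(dNp)$.

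We work in exact arithmetic and do not optimize constants.

### 1.3 Outline

Section 2 relates the AA objective to columnwise error. Section 3 shows how to shorten long residual columns, and Section 4 shows how to locate them. Section 5 combines the two techniques. Section 6 proves the lower bounds.

### 1.4 Notation

We write $[N]=\{1,\dots,N\}$, $e_j$ for the coordinate vectors, and $\sigma_j(X)$ for the $j$-th largest singular value. The spectral norm is $\|\cdot\|_2$, and $\|R\|_{1\to2}=\max_j\|Re_j\|_2$. Logarithms are natural and $N\ge16$ throughout. Constants hidden in $O$, $\Theta$, $\lesssim$ and $\gtrsim$ are absolute.

A *product* is a query $v\mapsto Xv$ or $u\mapsto X^Tu$. Queries may depend on earlier answers and on internal randomness.

## 2 Surrogates for archetypal analysis

We first name the property that a reduction should have.

**Definition 2.1.** A matrix $Y$ with $N$ columns is an *$(\alpha,p)$-surrogate* for $X$ if
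$$|f_X(A,B)-f_Y(A,B)|\le\alpha\,\sigma_{p+1}(X)\qquad\text{for all feasible }(A,B).$$

The next lemma is a columnwise version of the argument for [10, Theorem 3.1].

**Lemma 2.1.** *If $\|X-\widetilde X\|_{1\to2}\le\rho$, then $|f_X-f_{\widetilde X}|\le2\rho$ at every feasible pair. Suppose in addition that $\widetilde X=QY$, where $Q$ has orthonormal columns and $Y=Q^TX$. Then $f_Y\le f_X\le f_Y+2\rho$. In particular, for $\eta\ge0$,*
$$f_Y(A,B)\le\mathrm{opt}(Y)+\eta\quad\Longrightarrow\quad f_X(A,B)\le\mathrm{opt}(X)+\eta+2\rho. \tag{2.1}$$

*Proof.* Let $R=X-\widetilde X$. Each column of $RAB$ is a convex combination of columns of $R$. Hence each column of $R-RAB$ has norm at most $2\rho$, and $|f_X-f_{\widetilde X}|\le f_R\le2\rho$. In the second case $f_{\widetilde X}=f_Y\le f_X$, which also gives $\mathrm{opt}(Y)\le\mathrm{opt}(X)$. ∎

The Krylov step of [10] achieves $\|X-QY\|_2\le2\sigma_{p+1}(X)$, so it produces a $(4,p)$-surrogate. We will first build a subspace of dimension $O(p)$ and then truncate it.

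**Lemma 2.2.** *Let $U$ have orthonormal columns. Let $V$ consist of the leading $p$ left singular vectors of $U^TX$, or all of them if there are fewer, and put $Q=UV$. Then*
$$\|X-QQ^TX\|_{1\to2}^2\le\|X-UU^TX\|_{1\to2}^2+\sigma_{p+1}(X)^2.$$

*Proof.* The $j$-th column of $X-QQ^TX$ is the orthogonal sum of $(I-UU^T)x_j$ and $U(I-VV^T)U^Tx_j$. The second vector has norm at most $\sigma_{p+1}(U^TX)\le\sigma_{p+1}(X)$. ∎

## 3 Residual reduction by pivoting

Our algorithms commute with rescaling of $X$ and never use the value of $\sigma_{p+1}(X)$. In the lemmas and proofs of Sections 3–5 we therefore assume
$$\sigma_{p+1}(X)\le1.$$
The theorems follow by applying the argument to $X/\sigma$ and letting $\sigma$ decrease to $\sigma_{p+1}(X)$. This includes the case $\sigma_{p+1}(X)=0$.

We maintain a matrix $U$ with orthonormal columns, initially empty, and a set $S\subseteq[N]$. Put
$$R=(I-UU^T)X,\qquad R_S=R[:,S],\qquad H=R_S^TR_S.$$
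At most $p$ eigenvalues of $H$ exceed $1$. Applying $R_S$ or $R_S^T$ to a vector costs one product.

**Definition 3.1.** To *pivot at* $w\in\mathbb R^S$, compute $R_SHw$. If this vector is nonzero, append its normalization $u$ to $U$. The pivot is *productive* if $w\neq0$ and $w^THw\ge2\|w\|_2^2$, with $H$ taken before the update.

A pivot costs three products. It replaces $R$ by $(I-uu^T)R$, so it never lengthens a residual column. The factor $H$ in the definition is one step of power iteration. It is what makes the next bound independent of both $N$ and $\sigma_1(X)$.

**Lemma 3.1.** *In any sequence of pivots with $S$ fixed, fewer than $3p$ are productive.*

*Proof.* Let $h(x)=x/(1+x)$ and $\Phi=h(H)=I-(I+H)^{-1}$. With $v=Hw$, a pivot that changes $U$ replaces $H$ by
$$H'=H-\frac{Hvv^TH}{v^THv}.$$
The Sherman–Morrison formula and the identity $H-H(I+H)^{-1}H=\Phi$ give
$$\Phi-h(H')=\frac{\Phi vv^T\Phi}{v^T\Phi v}. \tag{3.1}$$

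Suppose the pivot is productive. Let $\nu$ be the spectral measure of $H$ at $w/\|w\|_2$, so that $\int x\,d\nu\ge2$. Since $x^2h=x^2h^2+xh^2$, the trace of (3.1) equals
$$\frac{\int x^2h^2\,d\nu}{\int x^2h^2\,d\nu+\int xh^2\,d\nu}.$$
Both $x$ and $xh(x)^2$ are increasing. Chebyshev's association inequality therefore gives $\int x^2h^2\,d\nu\ge2\int xh^2\,d\nu$, and the trace is at least $2/3$.

Suppose there are $n\ge1$ productive pivots, and let $\Sigma$ be the sum of their matrices (3.1). The matrices (3.1) are positive semidefinite for all pivots, and so is the final $\Phi$. Thus $0\preceq\Sigma\preceq\Phi_0$, where $\Phi_0$ is the initial value. Also $\operatorname{rank}\Sigma\le n$. All eigenvalues of $\Phi_0$ are below $1$, and at most $p$ exceed $1/2$. By monotonicity of eigenvalues,
$$\frac{2n}3\le\operatorname{tr}\Sigma<\frac n2+\frac p2 .$$
Hence $n<3p$. ∎

Given estimates of the column norms, we can choose the pivots greedily.

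> **Algorithm 1: Greedy pivoting**
>
> Input: estimates $c_j$ of $\|Re_j\|_2^2$ for $j\in S$. Repeat $3p$ times:
>
> 1. Pivot at $e_j$, where $j\in S$ maximizes $c_j$.
> 2. If a vector $u$ was appended, compute $X^Tu$ and set $c_\ell\leftarrow c_\ell-(u^Tx_\ell)^2$ for all $\ell\in S$.

**Lemma 3.2.** *Algorithm 1 uses at most $12p$ products. If all initial estimates have error at most $\eta$, it ends with $\|R_S\|_{1\to2}^2\le2+2\eta$.*

*Proof.* Each iteration uses at most four products. Step 2 subtracts the exact decrease in $\|Re_\ell\|_2^2$, so the errors of the estimates do not change. By Lemma 3.1, some pivot $e_j$ is not productive. At that moment, for all $\ell\in S$,
$$\|Re_\ell\|_2^2\le c_\ell+\eta\le c_j+\eta\le\|Re_j\|_2^2+2\eta<2+2\eta .$$
Later pivots preserve this bound. ∎

**Theorem 3.1.** *Given the column norms of $X$, a deterministic algorithm using at most $12p$ products returns $Q$ with at most $p$ orthonormal columns and $Y=Q^TX$ such that*
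$$\|X-QY\|_{1\to2}\le\sqrt3\,\sigma_{p+1}(X).$$
*In particular, $Y$ is a $(2\sqrt3,p)$-surrogate for every $k$.*

*Proof.* Run Algorithm 1 with $S=[N]$ and $\eta=0$. It computes $U^TX$ along the way. Apply Lemmas 2.2 and 2.1. ∎

**Remark 3.1.** For a stored matrix, the column norms take one pass over the data. When $p\le\min\{d,N\}$, the whole reduction then takes $O(dNp)$ operations.

## 4 Candidate set reduction

We now assume that only products are available. A Gaussian sketch that estimates all column norms uses order $\log N$ products, which is too many. Instead we first confine the long columns to a small set.

To see where $\log\log N$ comes from, apply $H^s$ to a standard Gaussian vector. The eigenvalues below $1$ contribute $O(\sqrt{\log N})$ to each entry. An index with $H_{jj}\ge3$ has an entry with standard deviation at least $3^s$, which exceeds this level when $s$ is of order $\log\log N$. The difficulty is that large eigenvalues can also inflate many other entries. We handle this in two steps.

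Throughout this section $n\ge\max\{1,|S|\}$ is a given number, and
$$L=L(n)=128\log(8n)\ge266.$$

**Definition 4.1.** The matrix $H$ is *flat* if $\|He_j\|_2^2\le L$ for all $j\in S$.

Further pivots need not preserve flatness, so the next algorithm stops at a random time.

> **Algorithm 2: Flattening**
>
> Draw $\tau$ uniformly from $\{0,\dots,600p-1\}$. Repeat $\tau$ times:
>
> 1. Draw a standard Gaussian $g\in\mathbb R^S$ and choose $j$ maximizing $|(Hg)_j|$.
> 2. Pivot at $He_j$.

**Lemma 4.1.** *Algorithm 2 uses $O(p)$ products. With probability at least $0.99$, the final $H$ is flat.*

*Proof.* Each iteration uses seven products. Suppose that $H$ is not flat at the start of an iteration, and fix $\ell$ with $\|He_\ell\|_2>8\sqrt{2\log(8n)}$. Each $(Hg)_i$ is centered Gaussian with standard deviation $\|He_i\|_2$. Each of the events
$$|(Hg)_\ell|\ge\tfrac14\|He_\ell\|_2,\qquad\qquad |(Hg)_i|\le\sqrt{2\log(8n)}\,\|He_i\|_2\ \text{ for all }i\in S$$
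therefore has probability at least $3/4$. When both occur, the chosen index satisfies $\|He_j\|_2\ge2$. For $w=He_j$, Jensen's inequality then gives
$$\frac{w^THw}{\|w\|_2^2}=\frac{(H^3)_{jj}}{(H^2)_{jj}}\ge (H^2)_{jj}^{1/2}\ge2 .$$
So an iteration that starts from a non-flat matrix is productive with conditional probability at least $1/2$.

Imagine running $600p$ iterations. By Lemma 3.1, the expected number that start from a non-flat matrix is at most $6p$. Since $\tau$ is independent of this run, the failure probability is at most $6p/(600p)$. ∎

Fix $\beta\ge3$, and call $j\in S$ *heavy* if $H_{jj}>\beta$. Define
$$s=\Big\lceil\frac{4\log(pL)}{\log(\beta/2)}\Big\rceil,\qquad r=s+p+1,\qquad m=m(n)=p\,(2pL)^{2s}.$$
Since $s\le1+10\log(pL)$ and $L\ge266$,
$$r\le pL,\qquad \log m\lesssim\log^2(pL). \tag{4.1}$$

Recall that the leverage scores of the rows of a matrix are the diagonal entries of the orthogonal projector onto its column space. They sum to the rank. The $j$-th score is at least $w_j^2/\|w\|_2^2$ for every nonzero $w$ in the column space.

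> **Algorithm 3: Sieve**
>
> 1. Draw a standard Gaussian $g\in\mathbb R^S$ and form $K=[g,Hg,\dots,H^{r-1}g]$. Set $S'=S$.
> 2. While $|S'|>m$, keep only those $j\in S'$ whose leverage score in $K[S',:]$ exceeds $2r/|S'|$.
> 3. Return $S'$.

**Lemma 4.2.** *Algorithm 3 uses $2(s+p)$ products and returns at most $m$ indices. If $H$ is flat, then with probability at least $0.99$ the output contains every heavy index.*

*Proof.* The scores sum to at most $r$, so each pass through step 2 at least halves $S'$. It remains to show that heavy indices survive.

Let $\nu_j$ be the spectral measure of $H$ at $e_j$, and let $I=\{x:\beta/2\le x\le L\}$. Flatness says that $\int x^2\,d\nu_j\le L$. For heavy $j$,
$$\beta<\int x\,d\nu_j\le\frac\beta2+L\,\nu_j(I)+\frac1L\int x^2\,d\nu_j,$$
and hence $\nu_j(I)\ge1/(2L)$. The sum $\sum_j\nu_j(I)$ counts the eigenvalues in $I$, so it is at most $p$. Thus there are at most $2pL$ heavy indices.

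Consider the polynomial
$$\varphi(x)=x^s\prod_{\mu>2pL}\Big(1-\frac x\mu\Big),$$
where $\mu$ runs over the eigenvalues of $H$ above $2pL$. There are at most $p$ factors in the product, so $w=\varphi(H)g$ lies in the column space of $K$. We have:

- $|\varphi|\le1$ on $[0,1]$;
- $|\varphi|\le(2pL)^s$ on the spectrum of $H$;
- $\varphi\ge(\beta/2)^s(1-\frac1{2p})^p\ge(pL)^4/2$ on $I$.

Write $w=w'+w''$, where $w'$ is the component in the eigenspaces with eigenvalue at most $1$. Each entry of $w'$ is centered Gaussian with variance at most $1$, and $\mathbb E\|w''\|_2^2\le m$. For heavy $j$, the variance of $w_j$ is $\int\varphi^2\,d\nu_j\ge(pL)^8/(8L)$.

We apply the Gaussian tail bound, Markov's inequality, and the bound $\mathbb P(|Z|\le x)\le x$ for a standard Gaussian $Z$, respectively. They show that
$$\|w'\|_\infty^2\le L,\qquad\|w''\|_2^2\le Lm,\qquad w_j^2>8Lr\ \text{ for all heavy }j \tag{4.2}$$
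all hold, except with probability at most
$$2ne^{-L/2}+\frac1L+2pL\cdot\frac{8L\sqrt r}{(pL)^4}\le 2n(8n)^{-64}+\frac1L+\frac{16}{(pL)^{3/2}}<0.01 .$$

Assume (4.2). Whenever $|S'|>m$, the restriction of $w$ to $S'$ has squared norm at most $2L|S'|+2Lm\le4L|S'|$. Every heavy index in $S'$ then has leverage score greater than $2r/|S'|$, and is kept. ∎

## 5 An optimal reduction algorithm

After two rounds of sieving, so few candidates remain that their norms can be estimated directly.

> **Algorithm 4: Columnwise reduction**
>
> Input: rank $p$ and factor $\alpha\ge4$.
>
> 1. Set $\beta=\alpha^2/4-1$, $n_0=N$, $n_1=m(n_0)$, $n_2=m(n_1)$ and $L_t=L(n_t)$. Start with $S=[N]$ and $U$ empty.
> 2. For $t=0,1$: run Algorithm 2, then replace $S$ by the output of Algorithm 3 with $n=n_t$.
> 3. Run Algorithm 2 once more.
> 4. If $\beta<\sqrt{L_2}$, draw $b=\lceil L_2^2\rceil$ standard Gaussian vectors $g_\ell\in\mathbb R^d$, set $c_j=\frac1b\sum_\ell(R^Tg_\ell)_j^2$ for $j\in S$, and run Algorithm 1.
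> 5. Compute $U^TX$, form $Q$ as in Lemma 2.2, and return $Q$ and $Y=Q^TX$.
>
> If $S$ becomes empty, go directly to step 5.

**Theorem 5.1.** *Let $X\in\mathbb R^{d\times N}$, $1\le p<N$ and $\alpha\ge4$. Algorithm 4 uses*
$$O\Big(p+\frac{\log\log N}{\log\alpha}\Big)$$
*products. With probability at least $0.9$,*
$$\|X-QY\|_{1\to2}\le\frac\alpha2\,\sigma_{p+1}(X).$$
*On this event, for every $k$, the matrix $Y$ is an $(\alpha,p)$-surrogate with at most $p$ rows, and every minimizer $(A,B)$ of $f_Y$ satisfies $f_X(A,B)\le\mathrm{opt}(X)+\alpha\sigma_{p+1}(X)$.*

**Remark 5.1.** For failure probability $\delta\le1/2$, run steps 1–4 independently $\lceil\log(1/\delta)\rceil$ times and apply step 5 to the sum of the subspaces. Under the hypothesis $p\gtrsim\log(1/\delta)$ made in [10], this takes $O(p\log\log N+p\log(1/\delta))$ products, in place of $O(p\log(N/\delta))$.

*Proof of Theorem 5.1.* Each call uses fresh randomness. With probability at least $0.95$, all three calls to Algorithm 2 and both calls to Algorithm 3 succeed. Assume this. A column removed from $S$ has squared residual norm at most $\beta$ when it is removed, and it stays that short.

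After step 3 we have $|S|\le n_2$, and $H_{jj}\le\|He_j\|_2\le\sqrt{L_2}$ for $j\in S$. If $\beta\ge\sqrt{L_2}$, then $\|R\|_{1\to2}^2\le\beta$ already.

Otherwise, $c_j$ is distributed as $H_{jj}\chi_b^2/b$. We use the bound
$$\mathbb P\big(|\chi^2_b/b-1|\ge\varepsilon\big)\le2e^{-b\varepsilon^2/8},\qquad0<\varepsilon<1,$$
from [19, Example 2.11], with $\varepsilon=1/(2\sqrt{L_2})$. All estimates then have error at most $1/2$, except with probability $2n_2(8n_2)^{-4}<0.01$. Lemma 3.2 gives $\|R_S\|_{1\to2}^2\le3\le\beta$.

In both cases $\|R\|_{1\to2}^2\le\beta$. Lemma 2.2 gives $\|X-QY\|_{1\to2}^2\le\beta+1=\alpha^2/4$, and the statements about AA follow from Lemma 2.1.

It remains to count products. There are $O(p)$ pivots, so Algorithms 1 and 2 and step 5 cost $O(p)$ in total. Put $z=p+\log L_0$, so that $z\lesssim p+\log\log N$. By (4.1),
$$L_1\lesssim\log^2(pL_0)\le z^2,\qquad L_2\lesssim\log^2(pL_1)\lesssim\log^2z .$$
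Since $\beta/2\ge\alpha^{1/4}$, each sieve costs $O(p+z/\log\alpha)$. Step 4 runs only if $\beta<\sqrt{L_2}$, and then $\log\alpha\lesssim L_2$. In that case
$$b\lesssim\frac{L_2^3}{\log\alpha}\lesssim\frac{\log^6z}{\log\alpha}\lesssim\frac z{\log\alpha}.$$
The total is $O(p+z/\log\alpha)$, as claimed. ∎

## 6 A matching lower bound

We now show that Theorem 5.1 is optimal in $p$, $N$ and $\alpha$ simultaneously. The first result places no restriction on the number of rows of $Y$, or on how $Y$ depends on the answers.

**Theorem 6.1.** *Let $d\ge N$, $1\le p<N$, $k\ge1$ and $\alpha\ge2$. Suppose that a randomized algorithm accesses $X$ only through at most $q$ products. Suppose also that, for every $X\in\mathbb R^{d\times N}$, it returns an $(\alpha,p)$-surrogate with probability at least $1/2$. Then $q\ge p$ and*
$$q>\frac{\log\log N-\log(13\log\log N)}{2\log(81\alpha)}-1. \tag{6.1}$$
*In particular, $q\gtrsim p+\log\log N/\log\alpha$.*

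For projections, which include the reduction of [10], a weaker guarantee already forces (6.1).

**Theorem 6.2.** *Let $d\ge N$, $1\le p\le\log N$, $k\ge1$ and $\alpha\ge2$. Suppose that a randomized algorithm accesses $X$ only through at most $q$ products and returns $Y=Q^TX$, where $Q$ has at most $p$ orthonormal columns. Suppose also that for every $X$, with probability at least $1/2$, all feasible pairs satisfy*
$$f_Y(A,B)\le\mathrm{opt}(Y)+N^{-1/4}\sigma_{p+1}(X)\ \Longrightarrow\ f_X(A,B)\le\mathrm{opt}(X)+\alpha\sigma_{p+1}(X). \tag{6.2}$$
*Then (6.1) holds.*

**Remark 6.1.** By Lemma 2.1, a matrix $\widetilde X$ with $\|X-\widetilde X\|_{1\to2}\le\gamma\sigma_{p+1}(X)$ is a $(2\gamma,p)$-surrogate. For $\gamma\ge2$ and $p<N\le d$, Theorems 5.1 and 6.1 therefore show that computing such a matrix of rank at most $p$ takes $\Theta(p+\log\log N/\log\gamma)$ products.

**Remark 6.2.** We make no claim about reductions that need only be correct at exact minimizers of $f_Y$, or about algorithms that return a single good pair $(A,B)$. The restriction to products is essential, by Theorem 3.1.

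### 6.1 The hard distribution

We may take $d=N$, since zero rows can be appended. Set
$$\lambda=40\alpha,\qquad D=\lceil\lambda^2\rceil .$$
Suppose that (6.1) fails. Since $4D\le(81\alpha)^2$,
$$(4D)^{q+1}\le\frac{\log N}{13\log\log N}. \tag{6.3}$$
As $D\ge6400$, this implies
$$\log N\ge10^5,\qquad D\le\log N,\qquad \lambda+6\le\sqrt{\log N},\qquad q\le\log\log N. \tag{6.4}$$

A *star* is a pair $(c,J)$ with $c\in[N]$, $J\subseteq[N]\setminus\{c\}$ and $|J|=D$. We call $c$ its center and the elements of $J$ its leaves. A *configuration* $F$ is a set of stars with distinct centers and pairwise disjoint leaf sets. An index may be the center of one star and a leaf of another. Define the symmetric matrix
$$W(F)=\frac\lambda D\sum_{(c,J)\in F}\ \sum_{j\in J}\big(e_ce_j^T+e_je_c^T-e_je_j^T\big).$$
Let $\pi$ be the probability distribution on configurations with $\pi(F)\propto N^{-D|F|}$.

Independently draw $F\sim\pi$, a uniform index $i\in[N]$, and an $N\times N$ matrix $G$ with independent standard Gaussian entries. The input is
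$$X=M+\frac G{\sqrt N},\qquad M=W(F)+\lambda e_ie_i^T. \tag{6.5}$$

The construction rests on one identity. If $F'=F\cup\{(i,J)\}$ is a configuration with one more star than $F$, then
$$M-W(F')=\frac\lambda D\sum_{j\in J}(e_i-e_j)(e_i-e_j)^T. \tag{6.6}$$
Thus a query that is constant on $\{i\}\cup J$ cannot tell the spike $\lambda e_ie_i^T$ from a star. The spike has norm $\lambda$, while all the stars together have bounded norm, as the next lemma shows.

Let $A_j$ be the $N\times k$ matrix with all columns equal to $e_j$. For a matrix $Z$ with $N$ columns, $f_Z(A_j,B)$ does not depend on $B$, and we denote it by $f_Z(j)$. The triangle inequality gives
$$\big|f_Z(j)-\|Ze_j\|_2\big|\le\|Z\|_F/\sqrt N. \tag{6.7}$$

**Lemma 6.1.** *Every configuration satisfies $\|W(F)\|_2\le3$. Under (6.3), with probability at least $1-e^{-N/2}$,*
$$\|X\|_2\le\lambda+6,\qquad\sigma_2(X)\le6,\qquad f_X(i)\ge\lambda-13,\qquad f_X(j)\le13\ \text{ for }j\ne i. \tag{6.8}$$

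*Proof.* The rows of $\sum_{(c,J)\in F}\sum_{j\in J}e_ce_j^T$ have disjoint supports and norm at most $\sqrt D$. This matrix therefore has norm at most $\sqrt D$. The sum of the terms $e_je_j^T$ is an orthogonal projector. Hence $\|W(F)\|_2\le\frac\lambda D(2\sqrt D+1)\le3$.

We have $\mathbb P(\|G\|_2>3\sqrt N)\le e^{-N/2}$ by [8, Theorem II.13]. Outside this event, $\|X-\lambda e_ie_i^T\|_2\le6$. This gives the first two bounds in (6.8). It also gives $\|X\|_F\le7\sqrt N$, $\|x_i\|_2\ge\lambda-6$, and $\|x_j\|_2\le6$ for $j\ne i$. Now apply (6.7). ∎

### 6.2 Locating the spike

The matrix $G$ prevents an algorithm from exploiting exact answers. We use the following standard property of a Gaussian matrix.

Suppose that a deterministic algorithm queries a fixed matrix plus a multiple of $G$. Let $P_R$ and $P_L$ be the orthogonal projectors onto the spans of its right and left queries so far. Then, conditionally on the answers,
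$$(I-P_L)G(I-P_R)\ \text{ is distributed as }\ (I-P_L)G'(I-P_R), \tag{6.9}$$
where $G'$ is a fresh Gaussian matrix, and the rest of $G$ is determined. This follows by induction on the queries. Given the past, a new answer reveals an orthogonal projection of the remaining Gaussian block, and the complementary projection is independent of it.

A *noisy query* is a vector $v$ with $\|v\|_2^2\le N$. Its answer is $Mv+\xi$, with fresh noise $\xi\sim\mathcal N(0,I_N)$.

**Lemma 6.2.** *An algorithm that makes $q$ products with the matrix (6.5) can be simulated with $q$ noisy queries. The simulation preserves the joint distribution of $(i,F)$ and the answers.*

*Proof.* Fix the algorithm's randomness and condition on $(i,F)$. By linearity, we may assume that each right query $x$ is a unit vector orthogonal to the earlier right queries. Then
$$Xx=P_LXx+(I-P_L)\big(Mx+Gx/\sqrt N\big).$$
The first term is known from the earlier left queries. By (6.9), the second is conditionally distributed as $(I-P_L)(Mx+\xi/\sqrt N)$. It can therefore be generated from the noisy query $\sqrt Nx$. Left queries are handled in the same way, because $M$ is symmetric. ∎

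The next lemma is the main step. We will show inductively that the queries take almost the same values at many other indices as at $i$. By (6.6), the answers are then explained about equally well by many configurations with no spike. Without a spike, nothing distinguishes $i$, so the next query is again unlikely to single it out.

**Lemma 6.3.** *Assume (6.3). Suppose that an algorithm makes at most $q$ products with the matrix (6.5) and returns a set $T\subseteq[N]$ with $|T|\le N^{2/3}$. Then $\mathbb P(i\in T)\le0.01$.*

*Proof.* By Lemma 6.2 and averaging, it suffices to consider a deterministic algorithm with noisy queries $v^1,\dots,v^q$ and answers $y^1,\dots,y^q$. Put $v^{q+1}=N^{1/6}\mathbf 1_T$. For each $t\le q+1$, the vector $v^t$ is a function of $y^1,\dots,y^{t-1}$, and $\|v^t\|_2^2\le N$.

Set
$$\kappa=\log^2N,\qquad a_t=\kappa^{(4D)^t}.$$
By (6.3), $a_{q+1}\le N^{2/13}<N^{1/6}$. Define
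$$C_t=\big\{j\in[N]:\ j\text{ is not a leaf of }F,\ \ \lfloor\kappa v^s_j\rfloor=\lfloor\kappa v^s_i\rfloor\text{ for }1\le s\le t\big\}.$$
Let $\mathcal G_t$ be the event that

- $i$ is neither a center nor a leaf of $F$;
- $|v_i^s|\le a_s$ for $1\le s\le t$;
- $|C_s|\ge N/a_s^5$ for $0\le s\le t$.

If $i\in T$, then $v_i^{q+1}>a_{q+1}$, so $\mathcal G_{q+1}$ fails. We bound the probability that it fails.

*Step 1: the initial event.* Deleting a given star is injective on the configurations that contain it, and multiplies their weight by $N^D$. So each star is present with probability at most $N^{-D}$, and $\mathbb E|F|\le N/D!$.

It follows that $i$ is a center or a leaf with probability at most $(D+1)/D!$. There are more than $N/2$ leaves with probability at most $2D/D!$. Hence
$$\mathbb P(\mathcal G_0^c)\le(3D+1)/D!. \tag{6.10}$$

*Step 2: replacing the spike by a star.* Fix $0\le t\le q$ and write $y=(y^1,\dots,y^t)$. This determines $v^1,\dots,v^{t+1}$. When the noisy queries are answered with a matrix $Z$, the density of $y$ is
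$$\psi_Z(y)=\prod_{s\le t}\phi(y^s-Zv^s),$$
where $\phi$ is the standard Gaussian density on $\mathbb R^N$.

Let $\mathcal E_t$ be the set of triples $(i,F,y)$ for which $\mathcal G_t$ holds, $\mathcal G_{t+1}$ fails, and the noise vectors $\xi^s=y^s-Mv^s$ satisfy $\|\xi^s\|_\infty\le2\sqrt{\log N}$ for all $s\le t$.

Take such a triple and any $D$-element set $J\subseteq C_t\setminus\{i\}$. Then $F_J=F\cup\{(i,J)\}$ is a configuration, and $\pi(F_J)=N^{-D}\pi(F)$. Put $\Delta^s=(M-W(F_J))v^s$. For $j\in J$ and $s\le t$ we have $|v_i^s-v_j^s|\le1/\kappa$. Hence (6.6) gives
$$\|\Delta^s\|_2\le\|\Delta^s\|_1\le2\lambda/\kappa .$$
Using (6.4),
$$\log\frac{\psi_M(y)}{\psi_{W(F_J)}(y)}=\sum_{s\le t}\Big(\langle\xi^s,\Delta^s\rangle+\tfrac12\|\Delta^s\|_2^2\Big)\le q\Big(\frac{4\lambda\sqrt{\log N}}\kappa+\frac{2\lambda^2}{\kappa^2}\Big)\le1 .$$
Consequently, for every such $J$,
$$\pi(F)\psi_M(y)\le eN^D\,\pi(F_J)\psi_{W(F_J)}(y).$$

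Since $|C_t|\ge N/a_t^5\ge a_t\ge2eD$, the number of choices of $J$ is
$$\binom{|C_t|-1}{D}\ge\Big(\frac N{2Da_t^5}\Big)^D.$$
Averaging over $J$ and using $e(2Da_t^5)^D\le a_t^{6D}$, we obtain
$$\pi(F)\psi_M(y)\le a_t^{6D}\sum_J\pi(F_J)\,\psi_{W(F_J)}(y). \tag{6.11}$$

*Step 3: comparison with a model that has no spike.* Let $\mathcal B_t$ be the set of triples $(i,F,y)$ that satisfy at least one of the following:

(a) $|v_i^{t+1}|>a_{t+1}$;

(b) $i$ is not a leaf, $|v_i^s|\le a_s$ for all $s\le t+1$, and $|C_{t+1}|<N/a_{t+1}^5$.

We have $\mathcal E_t\subseteq\mathcal B_t$. Passing from $F$ to $F_J$ with $y$ fixed does not change the queries and does not make $i$ a leaf. It can only shrink $C_{t+1}$. So each triple $(i,F_J,y)$ in (6.11) also lies in $\mathcal B_t$.

For fixed $i$ and $y$, the map $(F,J)\mapsto F_J$ is injective, because $(i,J)$ is the only star of $F_J$ with center $i$. Now sum (6.11) over $F$, integrate over $y$ and average over $i$, all restricted to $\mathcal E_t$. This gives
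$$\mathbb P(\mathcal E_t)\le a_t^{6D}\,\mathbb P_0(\mathcal B_t), \tag{6.12}$$
where $\mathbb P_0$ has density $N^{-1}\pi(F)\psi_{W(F)}(y)$.

Under $\mathbb P_0$, the index $i$ is uniform and independent of $(F,y)$. Fix $(F,y)$. Since $\|v^{t+1}\|_2^2\le N$, at most $N/a_{t+1}^2$ indices satisfy (a).

For (b), partition the non-leaves $j$ into classes according to the label $(\lfloor\kappa v_j^s\rfloor)_{s\le t+1}$. An index that satisfies (b) belongs to a class of size less than $N/a_{t+1}^5$. The number of labels it can have is at most
$$\prod_{s=1}^{t+1}(2\kappa a_s+2)\le\prod_{s=1}^{t+1}a_s^2\le a_{t+1}^3 .$$
So at most $N/a_{t+1}^2$ indices satisfy (b). Therefore $\mathbb P_0(\mathcal B_t)\le2a_{t+1}^{-2}=2a_t^{-8D}$, and (6.12) yields
$$\mathbb P(\mathcal E_t)\le2a_t^{-2D}\le2/\kappa. \tag{6.13}$$

*Step 4: conclusion.* The probability that some noise entry exceeds $2\sqrt{\log N}$ in absolute value is at most $2q/N$. If this does not happen and $\mathcal G_{q+1}$ fails, then either $\mathcal G_0$ fails or some $\mathcal E_t$ occurs. By (6.4), (6.10) and (6.13),
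$$\mathbb P(\mathcal G_{q+1}^c)\le\frac{3D+1}{D!}+\frac{2q}N+\frac{2(q+1)}{\log^2N}<0.01 .\qquad∎$$

### 6.3 Proofs of the lower bounds

*Proof of Theorem 6.1.* Suppose that (6.1) fails, and run the algorithm on the matrix (6.5). With probability at least $1/2-e^{-N/2}$, the output $Y$ is a surrogate and (6.8) holds. Then $\sigma_{p+1}(X)\le6$, and for all $j\ne i$,
$$f_Y(i)\ge\lambda-13-6\alpha>13+6\alpha\ge f_Y(j).$$
Maximizing $f_Y(j)$ over $j$ thus recovers $i$ with no further products. This contradicts Lemma 6.3 and proves (6.1).

Next suppose that $q<p$. Let the first $p$ rows of $X$ form a standard Gaussian matrix $G\in\mathbb R^{p\times N}$, and let the other rows be zero. Then $\sigma_{p+1}(X)=0$, so a surrogate must reproduce exactly the number
$$Nf_X(1)^2=\|G(I-e_1\mathbf 1^T)\|_F^2. \tag{6.14}$$
Fix the algorithm's randomness and apply (6.9), with left queries restricted to their first $p$ coordinates. We have $I-P_L\ne0$ and $\operatorname{rank}(I-P_R)\ge N-p+1\ge2$. Since $I-e_1\mathbf 1^T$ has rank $N-1$, the matrix $(I-P_R)(I-e_1\mathbf 1^T)$ is nonzero.

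Conditionally on the answers, (6.14) is therefore a nonconstant polynomial in independent Gaussian variables. Its distribution has no atoms, so the algorithm succeeds with probability zero. Hence $q\ge p$.

Finally, the numerator in (6.1) is at least $\frac12\log\log N$ once $N$ exceeds an absolute constant. Together with $q\ge p\ge1$, this gives $q\gtrsim p+\log\log N/\log\alpha$ for all $N\ge16$. ∎

*Proof of Theorem 6.2.* Suppose that (6.1) fails, and again use the matrix (6.5). Given $M$, the variable $N\|X\|_F^2$ is noncentral chi-square with $N^2$ degrees of freedom. It stochastically dominates the central one, so Chebyshev's inequality gives $\mathbb P(\|X\|_F^2<N/2)\le8/N^2$.

With probability greater than $0.4$, we therefore have (6.2), (6.8) and $\|X\|_F^2\ge N/2$ together. Assume these. By (6.4), $p\|X\|_2^2\le\log^2N$. It follows that
$$\|Y\|_F\le\log N,\qquad N\sigma_{p+1}(X)^2\ge\frac N2-\log^2N\ge\frac N4 .$$

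Let $T=\{j:\|Ye_j\|_2>N^{-1/4}/4\}$. Then $|T|\le16\sqrt N\log^2N\le N^{2/3}$. If $i\notin T$, then (6.7) gives
$$f_Y(i)\le\frac{N^{-1/4}}4+\frac{\log N}{\sqrt N}\le N^{-1/4}\sigma_{p+1}(X).$$
By (6.2) and (6.8), this would imply
$$\lambda-13\le f_X(i)\le\mathrm{opt}(X)+6\alpha\le13+6\alpha,$$
which is false for $\lambda=40\alpha$. Hence $i\in T$.

Consider the algorithm that returns $T$ when $|T|\le N^{2/3}$, and the empty set otherwise. Its output contains $i$ with probability greater than $0.4$, contradicting Lemma 6.3. ∎

## References

[1] A. Alcacer, I. Epifanio, S. Mair and M. Mørup. A survey on archetypal analysis. arXiv:2504.12392, 2025.

[2] A. Bakshi, K. L. Clarkson and D. P. Woodruff. Low-rank approximation with $1/\varepsilon^{1/3}$ matrix-vector products. *STOC*, 2022.

[3] A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. *FOCS*, 2023. arXiv:2304.03191.

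[4] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[5] P. Businger and G. H. Golub. Linear least squares solutions by Householder transformations. *Numer. Math.* 7, 1965.

[6] T. F. Chan and P. C. Hansen. Low-rank revealing QR factorizations. *Numer. Linear Algebra Appl.* 1, 1994.

[7] A. Cutler and L. Breiman. Archetypal analysis. *Technometrics* 36, 1994.

[8] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[9] M. A. Gilles. Convergence rates for pivoted QR and LU. arXiv:2607.26863, 2026.

[10] R. Han, B. Osting, D. Wang and Y. Xu. Probabilistic methods for approximate archetypal analysis. *Inf. Inference* 12, 2023. arXiv:2108.05767.

[11] P. Indyk, E. Price and D. P. Woodruff. On the power of adaptivity in sparse recovery. *FOCS*, 2011.

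[12] S. Mair and U. Brefeld. Coresets for archetypal analysis. *NeurIPS*, 2019.

[13] R. A. Meyer, C. Musco and C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. *SODA*, 2024.

[14] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.

[15] E. Price and D. P. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013. arXiv:1205.3518.

[16] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[17] X. Sun, D. P. Woodruff, G. Yang and J. Zhang. Querying a matrix through matrix-vector products. *ICALP*, 2019. arXiv:1906.05736.

[18] A. Tsyganov, E. Frolov, S. Samsonov and M. Rakhuba. Matrix-free two-to-infinity and one-to-two norms estimation. arXiv:2508.04444, 2025.

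[19] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

[20] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
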